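\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{mathtools,amssymb}
\usepackage{dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\ind}{\mathds 1}
\newcommand{\FF}{\mathcal F}
\newcommand{\real}{\mathbb R}
\DeclareMathOperator{\inte}{int}

\allowdisplaybreaks

\begin{document}
\title[Dependence on the noise intensity]{Cox--Ingersoll--Ross type equations with rough diffusion: exact rates and loss of continuity in the noise intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

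\begin{abstract}
We solve the equation $dX^\sigma=(a-bX^\sigma)\,dt+\sigma g(X^\sigma)\,dW$, $b\ge0$, for all $\sigma>0$ with one Brownian motion. For the Cox--Ingersoll--Ross (CIR) and squared Bessel processes, where $g(x)=\sqrt x$, the solution is locally Lipschitz in $\sigma$ in $L_1$. We show how badly this fails for other Yamada--Watanabe coefficients. For every concave modulus of continuity $\omega$ with $\int_0^1u\,\omega(u)^{-2}du<\infty$, we construct a coefficient $1\le g\le2$ with this modulus such that, for each $t>0$, every modification of $\sigma\mapsto X^\sigma_t$ almost surely has a dense set of discontinuities. Among bounded coefficients with modulus of order $u\log^\beta(1/u)$, such examples exist exactly when $\beta>1/2$. We also find the exact order of the $L_1$-distance for Weierstrass type coefficients. It is $\abs{\sigma'-\sigma}^{2-1/\alpha}$ for H\"older exponent $\alpha\in(1/2,1)$, and logarithmic for $\alpha=1/2$. The logarithmic rate and, under the Feller condition, the discontinuity can each be produced by an arbitrarily small perturbation of the square root in the $1/2$-H\"older norm.
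\end{abstract}
\maketitle

\section{Introduction}
\subsection{Historical background}
The CIR process was proposed in \cite{CIR85} as a model of interest rates. Without mean reversion it becomes a squared Bessel process. Its diffusion coefficient is not Lipschitz, and its well-posedness rests on the theorem of Yamada and Watanabe \cite{YW71}. Under the conditions of that theorem, convergence of the coefficients implies convergence of the solutions in mean \cite{KN88,MPS09}. Quantitative forms of the Yamada--Watanabe method give slow rates, sometimes only logarithmic ones. See \cite{GR11} for the Euler scheme and \cite{HT14,NS26} for perturbed coefficients. In \cite{NS26} sharpness is checked for constant coefficients. Lower bounds for irregular coefficients are known for time discretizations, see, e.g., \cite{EMY25,Euler26}.

Mishura, Ralchenko and Kushnirenko \cite{MRK} compared CIR and squared Bessel processes driven by one Brownian motion. Their Theorem~4.1 adds a rate to the general convergence theorem of \cite{MPS09}, and is argued by the Yamada--Watanabe method. The rate is linear in the differences of the parameters, including the noise intensity $\sigma$. Multiplication by a constant is a very mild way to perturb a diffusion coefficient. It is therefore natural to ask whether the linear rate, or at least pathwise continuity in $\sigma$, holds for other Yamada--Watanabe coefficients.

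Much more is known about dependence on the initial value. Let $\omega$ be the modulus of continuity of the diffusion coefficient. Divergence of $\int_0^1u\,\omega(u)^{-2}du$ is the condition of Yamada and Ogura \cite{YO81} that keeps two driftless solutions from meeting. The same kind of integral governs coalescence in the flows of Harris \cite{Harris84}. Fang and Zhang \cite{FZ05} obtained continuous modifications for $\omega(u)=u\sqrt{\log(1/u)}$. In the negative direction, Barlow \cite{Barlow82} showed that pathwise uniqueness can fail for uniformly positive coefficients of H\"older exponent below $1/2$. Larsen \cite{Larsen26} recently gave counterexamples to strict comparison with uniformly positive H\"older coefficients. These counterexamples concern solutions of one and the same equation. We know of no earlier example in which a scalar Yamada--Watanabe equation has no modification continuous in $\sigma$.

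\subsection{Overview of the results}
We study the equation $dX^\sigma=(a-bX^\sigma)\,dt+\sigma g(X^\sigma)\,dW$ with $b\ge0$. Our main result, Theorem~\ref{th:main}, shows that continuity in $\sigma$ can fail on every interval. Examples with $1\le g\le 2$ exist for every concave modulus whose Yamada--Ogura integral converges. In particular, $g$ can be H\"older continuous of every order below one. For bounded coefficients with modulus of order $u\log^\beta(1/u)$ this gives a phase transition at $\beta=1/2$, the continuous phase being the one found by Fang and Zhang.

The difficulty is that solutions with different $\sigma$ are not ordered. In our examples the mean total variation of $\sigma\mapsto X_t^\sigma$ is infinite. We work with auxiliary solutions that are almost ordered, and restart them on finer and finer grids of intensities.

The estimates behind this construction also give the exact order of $\ex\abs{X_t^{\sigma'}-X_t^\sigma}$ for Weierstrass type coefficients (Theorem~\ref{th:rate}). We then return to the CIR and squared Bessel equations. An arbitrarily small change of the square root in the $1/2$-H\"older norm turns the linear rate of \cite{MRK} into a logarithmic one. Under the Feller condition, another such change destroys continuity in $\sigma$.

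\subsection{Structure of the paper}
Section~\ref{sec:prelim} introduces the equation and the coefficients. Section~\ref{sec:occ} bounds the time that two solutions spend at a given distance. Section~\ref{sec:rate} is devoted to the rate in $L_1$, and Section~\ref{sec:main} to discontinuity. Section~\ref{sec:CIR} applies both results to perturbed CIR and squared Bessel equations. Three auxiliary statements are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}
Let $W$ be a Wiener process on a filtered probability space $(\Omega,\FF,(\FF_t),\pr)$ satisfying the usual conditions. For $\sigma>0$ consider
\begin{equation}\label{SDE}
X^\sigma_t=x_0+\int_0^t(a-bX^\sigma_s)\,ds+\sigma\int_0^tg(X^\sigma_s)\,dW_s,
\end{equation}
where $x_0,a\in\real$ and $b\ge0$. We always assume the Yamada--Watanabe condition: $\abs{g(x)-g(y)}\le\omega_0(\abs{x-y})$ on $\real$ for a continuous strictly increasing $\omega_0$ with $\omega_0(0)=0$ and $\int_0^1\omega_0(u)^{-2}du=\infty$.

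Then $g$ has linear growth, and \eqref{SDE} has a unique strong solution, whose running maximum has all moments. Two solutions with the same $\sigma$ that are ordered at some time remain ordered a.s.\ \cite[Ch.~5, Propositions 2.13 and 2.18]{KS}. We use the It\^o--Tanaka and occupation times formulas as stated in \cite[Ch.~VI, \S1]{RY}. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Dependence on $\sigma$ for CIR and squared Bessel processes}\label{sub:CIR}
For later comparison we record two elementary facts about the case $g(x)=\sqrt{x^+}$, $x_0>0$, $a>0$.

Let $\sigma'>\sigma$ and $\lambda=(\sigma'/\sigma)^2$. The process $\lambda X^\sigma$ solves the CIR equation with parameters $(\lambda x_0,\lambda a,b,\sigma')$. Hence it dominates both $X^\sigma$ and $X^{\sigma'}$. These two processes have equal means, so
\begin{equation}\label{CIRlinear}
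\ex\abs{X_t^{\sigma'}-X_t^\sigma}\le2\bigl((\sigma'/\sigma)^2-1\bigr)\ex X_t^\sigma.
\end{equation}

Under the Feller condition $\sigma^2\le2a$, the process $R^\sigma=2\sqrt{X^\sigma}/\sigma$ solves $dR=(c_\sigma/R-bR/2)\,dt+dW$ with $c_\sigma=2a/\sigma^2-1/2$. For $\sigma<\sigma'\le\sqrt{2a}$ the difference $R^\sigma-R^{\sigma'}$ is nonnegative and differentiable in time. Its derivative is nonpositive whenever $R^\sigma/R^{\sigma'}\ge c_\sigma/c_{\sigma'}$. Therefore
\[
0\le R_t^\sigma-R_t^{\sigma'}\le R_0^\sigma-R_0^{\sigma'}+(c_\sigma/c_{\sigma'}-1)\sup_{s\le t}R_s^{\sigma'},
\]
and $\sigma\mapsto X_t^\sigma$ has a locally Lipschitz modification on $(0,\sqrt{2a}]$.

\subsection{Moduli and rough coefficients}
\begin{definition}
A function $\rho\colon(0,\infty)\to(0,\infty)$ is a modulus of index $\gamma\in(0,1)$ if $\rho(u)/u^\gamma$ is nondecreasing, while
\[
q(u)\coloneqq\rho(u)/u
\]
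is nonincreasing and $q(0+)=\infty$. We put $\rho(0)=0$.
\end{definition}

Such a function is continuous and strictly increasing. For $\alpha\in(0,1)$, the power $u^\alpha$ is a modulus of index $\alpha$. For $\beta>0$, the function
\[
\rho_\beta(u)=u\log^\beta\bigl(e^{4\beta}+1/u\bigr)
\]
is a modulus of index $3/4$, because $u\rho_\beta'(u)/\rho_\beta(u)\ge3/4$.

Let $k_0$ be the least positive integer with $2^{k_0}>q(1)$. For $k\ge k_0$ choose $h_k\in(0,1)$ with $q(h_k)=2^k$. The sequence $h_k$ decreases, hence so does $\rho(h_k)=2^kh_k$. Consequently,
\begin{equation}\label{lacunary}
h_{k+1}\le h_k/2,\qquad\rho(h_{k+1})\le2^{-\gamma}\rho(h_k).
\end{equation}
Define the bounded nonnegative function
\[
w_\rho(x)=\sum_{k\ge k_0}\rho(h_k)\bigl(1-\cos(x/h_k)\bigr).
\]
For $\rho(u)=\sqrt u$ it is the Weierstrass function $\sum_{k\ge1}2^{-k}(1-\cos4^kx)$. The next lemma is proved in Appendix~\ref{app:W}.

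\begin{lemma}\label{l:W}
\begin{itemize}
\item[$(i)$] $\abs{w_\rho(x)-w_\rho(y)}\le C\rho(\abs{x-y})$ for all $x,y\in\real$.
\item[$(ii)$] There are numbers $L_\eta>0$, $0<\eta\le h_{k_0}$, such that $L_\eta q(\eta)\to0$ as $\eta\to0$, and
\[
\int_{x-L_\eta}^{x+L_\eta}\abs{w_\rho(z+u)-w_\rho(z)-\lambda}\,dz\ge c\rho(\eta)L_\eta
\]
for all $x,\lambda\in\real$ and $\eta/2<\abs u\le\eta$.
\end{itemize}
\end{lemma}

\begin{definition}
The coefficient $g$ is $\rho$-rough on an open interval $U$ if $g=g_0+g_1w_\rho$ on $U$, where $g_0$ and $g_1$ are locally Lipschitz on $U$, and $g>0$, $g_1\ne0$ everywhere on $U$.
\end{definition}

\section{Occupation times for the difference of two solutions}\label{sec:occ}
In this section $g$ is $\rho$-rough on $U$. Fix a compact interval $\Sigma\subset(0,\infty)$ and compact intervals $K,K'$ with $K\subset\inte K'$ and $K'\subset U$. Constants depend only on $a,b,g,\rho,\Sigma,K,K'$.

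Let $Z$ and $Z'$ solve \eqref{SDE} with intensities $\sigma,\sigma'\in\Sigma$ and with arbitrary initial values in $K$. Assume that $\delta=\abs{\sigma'-\sigma}>0$. The \emph{gap} $D=Z'-Z$ satisfies
\begin{equation}\label{gap}
dD_s=-bD_s\,ds+v_s\,dW_s,\qquad v_s=v(Z_s,D_s),\qquad v(z,u)=\sigma'g(z+u)-\sigma g(z).
\end{equation}
Let $\zeta$ and $\zeta'$ be the first times at which one of $Z,Z'$ leaves $K$ and $K'$, respectively. Denote by $\Lambda^z$ the local time of $D$ at $z$, and put
\[
\mu(T)=\sup_{s\le T}\ex\abs{D_{s\wedge\zeta'}}.
\]
By Lemma~\ref{l:W}$(i)$, $\abs{g(x)-g(y)}\le C\rho(\abs{x-y})$ on $K'$. Hence
\begin{equation}\label{vbounds}
c\delta-C\rho(\abs{D_s})\le\abs{v_s}\le C\bigl(\rho(\abs{D_s})+\delta\bigr),\qquad s\le\zeta'.
\end{equation}
The next proposition expresses that the upper bound in \eqref{vbounds} is attained on average. The idea of using oscillations of a positive coefficient at all scales to bound the quadratic variation of the gap from below goes back to Barlow \cite{Barlow82}.

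\begin{proposition}\label{p:occ}
There are $\eta_0,C>0$ such that, for $0<\eta\le\eta_0$ and $T\ge q(\eta)^{-2}$,
\begin{equation}\label{occ}
\ex\int_0^{T\wedge\zeta}\ind_{\eta/2<\abs{D_s}\le\eta}\,ds\le\frac{C(1+bT)\,\eta}{\rho(\eta)^2+\delta^2}\,\mu(2T).
\end{equation}
\end{proposition}

\begin{proof}
Tanaka's formula gives $\ex\Lambda^z_{2T\wedge\zeta'}\le2(1+bT)\mu(2T)$ for all $z$. By the occupation times formula,
\[
I\coloneqq\ex\int_0^{2T\wedge\zeta'}\ind_{\abs{D_s}\le2\eta}\,v_s^2\,ds\le8\eta(1+bT)\mu(2T).
\]
Write $r=\rho(\eta)$. It suffices to bound the left-hand side of \eqref{occ} by $CI/(r^2+\delta^2)$.

By \eqref{vbounds}, there is $C_1$ such that, if $\delta\ge C_1r$, then $v_s^2\ge c(r^2+\delta^2)$ whenever $s\le\zeta'$ and $\abs{D_s}\le\eta$. This settles the case $\delta\ge C_1r$.

Now let $\delta<C_1r$ and $L=L_\eta$. We claim that, for small $\eta$,
\begin{equation}\label{local}
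\ex\int_0^{L^2\wedge\zeta'}\ind_{\abs{D_s}\le2\eta}\,v_s^2\,ds\ge cr^2L^2
\qquad\text{if }\eta/2<\abs{D_0}\le\eta.
\end{equation}
Assume this for the moment. By the Markov property of $(Z,Z')$,
\[
cr^2L^2\,\pr\bigl(t<\zeta,\ \eta/2<\abs{D_t}\le\eta\bigr)\le\ex\int_t^{t+L^2}\ind_{s\le\zeta'}\ind_{\abs{D_s}\le2\eta}\,v_s^2\,ds.
\]
For small $\eta$ we have $L^2\le q(\eta)^{-2}\le T$. So the integral of the right-hand side over $t\in[0,T]$ is at most $L^2I$, which gives the required bound.

It remains to prove \eqref{local}. Let $Z_0=x$ and $D_0=u$. All $o$-terms below refer to $\eta\to0$ and are uniform in $x,u,\sigma,\sigma'$. Note that $L\to0$ and $\eta=o(r)$. For $\abs{z-x}\le L$,
\[
v(z,u)=\sigma'g_1(x)\bigl(w_\rho(z+u)-w_\rho(z)\bigr)+(\sigma'-\sigma)g(x)+O\bigl(\eta+Lr+\delta\rho(L)\bigr),
\]
and the error term is $o(r)$. Put $G(z)=v(z,u)^2\ind_{\abs{z-x}\le L}$. Lemma~\ref{l:W} and the Cauchy--Schwarz inequality give
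\[
cr^2L\le\int_\real G(z)\,dz\le Cr^2L.
\]
Define $F$ by $F''=G$ and $F(x)=F'(x)=0$. Then $F\ge0$, $\abs{F'}\le Cr^2L$, and $F(x+2L)+F(x-2L)\ge L\int G$. We assume that $F(x+2L)\ge\frac L2\int G$, the other case being symmetric.

For $\kappa\in(0,1)$, to be chosen later, let
\[
\theta=L^2\wedge\inf\set{s:\abs{Z_s-x}\ge2L\ \text{ or }\ \abs{D_s-u}\ge\kappa\eta}.
\]
For small $\eta$ we have $\theta\le\zeta'$. By Doob's inequality, \eqref{vbounds} and the relation $Lq(\eta)\to0$,
\begin{gather*}
\ex\sup_{s\le\theta}\abs{Z_s-x-\sigma g(x)W_s}^2\le C\bigl(L^4+\rho(2L)^2L^2\bigr)=o(L^2),\\
\ex\abs{D_\theta-u}^2\le C\bigl(\eta^2L^4+r^2L^2\bigr)=o(\eta^2).
\end{gather*}
Thus, for fixed $\kappa$, with probability $1-o(1)$ both $\sup_{s\le\theta}\abs{Z_s-x-\sigma g(x)W_s}<L$ and $\abs{D_\theta-u}<\kappa\eta$. By Brownian scaling, with probability at least $c$ the process $\sigma g(x)W$ reaches $3L$ before time $L^2$ and before it reaches $-L$. If all these events occur, then $Z_\theta=x+2L$. Hence $\ex F(Z_\theta)\ge c_1r^2L^2$ for $\eta\le\eta_0(\kappa)$, where $c_1$ does not depend on $\kappa$.

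For $s\le\theta$ we have $\abs{v(Z_s,u)-v_s}\le C\rho(\kappa\eta)\le C\kappa^\gamma r$. The It\^o--Tanaka formula for $F$ now yields
\[
c_1r^2L^2\le Cr^2L^3+C\,\ex\int_0^\theta G(Z_s)\,ds\le C(L+\kappa^{2\gamma})r^2L^2+C\,\ex\int_0^\theta v_s^2\,ds,
\]
with $C$ independent of $\kappa$. Choose first $\kappa$ and then $\eta_0$ small. Since $\abs{D_s}\le2\eta$ for $s\le\theta$, we obtain \eqref{local}.
\end{proof}

Section~\ref{sec:main} requires estimates for the killed positive gap
\[
\widehat D_s=D_s^+\ind_{s<\zeta}.
\]

\begin{lemma}\label{l:mass}
There are constants $C_0,C$ with the following property. Let $D_0=u\ge0$ and $0<T\le1$. Let $h>0$ satisfy $\delta\le\rho(h)$, and let $\Gamma\ge C_0\bigl(h+T\rho(h)^2/h\bigr)$.
\begin{itemize}
\item[$(i)$] For $s\le t\le T$, $B\in\FF_s$ and $H\in(0,\infty]$,
\[
\ex[\widehat D_t\wedge H;B]\le\ex[\widehat D_s\wedge H;B]+\Gamma.
\]
\item[$(ii)$] $\mu(T)\le u+\Gamma$, and $\ex D^-_{t\wedge\zeta'}\le\Gamma$ for $t\le T$.
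\item[$(iii)$] If $0\le H_-<H_+\le\eta_0$, $2q(H_+)^{-2}\le t\le T$ and $H>0$, then
\[
\ex[\widehat D_t\wedge H]\le H_-+\Gamma+C(u+\Gamma)\biggl(\frac H{H_+}+\frac1t\int_{H_-/2}^{H_+}\frac{dz}{zq(z)^2}\biggr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $f(z)=\abs z-z^2/(2h)$ for $\abs z\le h$, and $f(z)=h/2$ otherwise. Then $0\le f\le h/2$ and $\abs{zf'(z)}\le h$. The measure $f''$ has an atom of mass $2$ at zero and density $-1/h$ on $[-h,h]$. The It\^o--Tanaka formula and \eqref{vbounds} give
\[
\ex\Lambda^0_{T\wedge\zeta'}\le\frac h2+bhT+\frac1{2h}\,\ex\int_0^{T\wedge\zeta'}\ind_{\abs{D_s}\le h}\,v_s^2\,ds\le\Gamma
\]
for a suitable $C_0$.

Apply the same formula to $D^+\wedge H$, $\abs D$ and $D^-$, stopped at $\zeta'$. In each case the drift $-bD$ contributes a nonpositive term, and so does the local time at $H$ in the first case. The only increasing term is $\Lambda^0$ or $\Lambda^0/2$. This proves $(ii)$. It also proves $(i)$, because $\widehat D_t\le\ind_{s<\zeta}D^+_{t\wedge\zeta'}$.

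To prove $(iii)$, take $B=\Omega$ in $(i)$, average over $s\in[0,t/2]$, and use
\[
\widehat D_s\wedge H\le H_-+\frac H{H_+}\widehat D_s+\widehat D_s\ind_{H_-<\widehat D_s\le H_+}.
\]
The mean of the second term is at most $\mu(t)H/H_+$. For the third, cover $(H_-,H_+]$ by the intervals $(\eta/2,\eta]$ with $\eta=2^{-i}H_+>H_-$, $i\ge0$. By Proposition~\ref{p:occ} with horizon $t/2$, each interval contributes at most
\[
\frac{C\mu(t)}{t\,q(\eta)^2}\le\frac{C\mu(t)}t\int_{\eta/2}^\eta\frac{dz}{zq(z)^2},
\]
since $q(z)\le2q(\eta)$ on that interval. Sum over $i$ and use $(ii)$.
\end{proof}

\section{Exact distance between solutions with different noise intensities}\label{sec:rate}
For a modulus $\rho$ and $\delta>0$ put
\[
\Phi_\rho(\delta)=\biggl(\int_0^1\frac{du}{\rho(u)^2+\delta^2}\biggr)^{-1}.
\]

\begin{theorem}\label{th:rate}
Let $\rho$ be a modulus with $\int_0^1\rho(u)^{-2}du=\infty$, and let $\abs{g(x)-g(y)}\le C\rho(\abs{x-y})$ on $\real$. Fix $t>0$ and a compact interval $\Sigma\subset(0,\infty)$. The following bounds hold for all distinct $\sigma,\sigma'\in\Sigma$, with constants independent of $\sigma,\sigma'$.
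\begin{itemize}
\item[$(i)$] $\ex\abs{X_t^{\sigma'}-X_t^\sigma}\le C\,\Phi_\rho(\abs{\sigma'-\sigma})$.
\item[$(ii)$] If $g$ is $\rho$-rough on an open interval containing $x_0$, then
\[
\ex\abs{X_t^{\sigma'}-X_t^\sigma}\ge c\,\Phi_\rho(\abs{\sigma'-\sigma}).
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{r:rates}
For $\rho(u)=\sqrt u$ we have $\Phi_\rho(\delta)=1/\log(1+\delta^{-2})$. In the other examples, split the integral at the point where $\rho(u)=\delta$. As $\delta\to0$, this gives $\Phi_\rho(\delta)\asymp\delta^{2-1/\alpha}$ for $\rho(u)=u^\alpha$, $1/2<\alpha<1$, and $\Phi_\rho(\delta)\asymp\delta\log^\beta(1/\delta)$ for $\rho=\rho_\beta$.

Part $(i)$ is a routine quantitative form of Le Gall's local time argument \cite{LeGall83}. The point of the theorem is $(ii)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Take $Z=X^\sigma$ and $Z'=X^{\sigma'}$ in \eqref{gap}, so that $D_0=0$.

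$(i)$ Let $y=\ex D_t^+$, and assume that $y>0$. For $z>0$, Tanaka's formula gives $\ex\Lambda_t^z\ge2\ex(D_t-z)^+\ge2(y-z)$. Also, $v_s^2\le C\rho(\abs{D_s})^2+2\delta^2g(Z_s)^2$. By the occupation times formula,
\[
y\int_0^{y/2}\frac{dz}{\rho(z)^2+\delta^2}\le\ex\int_0^t\frac{v_s^2\,ds}{\rho(\abs{D_s})^2+\delta^2}\le C.
\]
If $y<2$, then $y\int_{y/2}^1\rho(z)^{-2}dz\le2/\rho(1)^2$, because $\rho(z)\ge\rho(1)z$ on $(0,1]$. In either case $y\le C\Phi_\rho(\delta)$. The negative part is treated in the same way.

$(ii)$ Choose $K,K'$ as in Section~\ref{sec:occ} with $x_0\in\inte K$, and let $T=t/2$. The coefficients are bounded on $K$, so $\ex(T\wedge\zeta)\ge c$. Fix $\eta_1\le\eta_0\wedge1$ with $q(\eta_1)^{-2}\le T$. We split the interval $[0,T\wedge\zeta]$ according to the size of $\abs D$.

The time spent at $D=0$ is zero by the occupation times formula, since $\abs{v_s}\ge c\delta$ there. The mean time spent in $\set{\abs D>\eta_1}$ is at most $T\mu(t)/\eta_1$. For the remaining time, sum \eqref{occ} over $\eta=2^{-i}\eta_1$, $i\ge0$, using
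\[
\frac\eta{\rho(\eta)^2+\delta^2}\le2\int_{\eta/2}^\eta\frac{du}{\rho(u)^2+\delta^2}.
\]
Since $\Phi_\rho(\delta)\le C$, we obtain $c\le C\mu(t)/\Phi_\rho(\delta)$. Finally, $e^{bs}D_s$ is a martingale, whence $\mu(t)\le e^{bt}\ex\abs{D_t}$.
\end{proof}

\section{Discontinuity in the noise intensity and phase transition}\label{sec:main}
A modification of $\sigma\mapsto X_t^\sigma$ is a family of random variables that agrees with $X_t^\sigma$ a.s.\ for each fixed $\sigma$.

\begin{theorem}\label{th:main}
Let $\rho$ be a modulus of index $\gamma>1/2$ such that
\begin{equation}\label{YO}
\int_0^1\frac{u\,du}{\rho(u)^2}=\int_0^1\frac{du}{uq(u)^2}<\infty,
\end{equation}
and let $g$ be $\rho$-rough on $U$. Let $t>0$, and let $S\subset(0,\infty)$ be a nondegenerate interval such that $\pr(X_t^\sigma\in U)=1$ for all $\sigma\in S$.

Then, almost surely, there is no nondegenerate subinterval of $S$ on whose dyadic rationals the function $\sigma\mapsto X_t^\sigma$ is uniformly continuous. In particular, the discontinuity points of every modification are a.s.\ dense in $S$.
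\end{theorem}

\begin{remark}
The proof writes the gap between two solutions as a sum of gaps between auxiliary solutions with close intensities. The small gaps soon carry almost none of the total, and only the large ones are divided further. The number of gaps then grows slowly enough for the effect of unequal intensities to be summable. Condition \eqref{YO} enters only in the last step. There it shows that most of the total ends up in gaps whose size does not depend on the final mesh.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a dyadic interval $\Sigma=[i2^{-l},(i+1)2^{-l}]\subset S$, $l\ge0$. Let $\mathcal C$ be the event that $\sigma\mapsto X_t^\sigma$ is uniformly continuous on the dyadic rationals of $\Sigma$. There are countably many such intervals, so it suffices to prove that $\pr(\mathcal C)=0$.

Let $Y,Y'$ be the solutions of \eqref{SDE} whose intensities are the two endpoints of $\Sigma$, taken in either order. By Lemma~\ref{l:atom}, $Y_t\ne Y_t'$ a.s. It is therefore enough to show that, for every compact interval $K_0\subset U$,
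\begin{equation}\label{goal}
\ex\bigl[(Y_t'-Y_t)^+;\ \mathcal C\cap\set{Y_t,Y_t'\in\inte K_0}\bigr]=0.
\end{equation}
Choose $K,K'$ as in Section~\ref{sec:occ} with $K_0\subset\inte K$.

\smallskip
\emph{Step 1: parameters.} Put $\nu=(2\gamma-1)/4$, and let $n>m\ge k_0$ be integers. No constant below depends on $m$ or $n$. For $j\ge m$, let $\delta_j$ be the integer power of $2$ with $\rho(h_j)/2<\delta_j\le\rho(h_j)$. The sequence $\delta_j$ is nonincreasing and tends to zero. Define
\[
H_j=2^{j-m+\nu j}\rho(h_j),\qquad\tau_j=2^{-m-\nu j},\qquad T=2\sum_{j\ge m}\tau_j\le C2^{-m-\nu m}.
\]
Take $m$ so large that $T\le t\wedge1$ and $\delta_m\le2^{-l}$. Put $s_m=t-T$ and $s_{j+1}=s_j+\tau_j$. Then
\[
T/2\le t-s_j\le T,\qquad j\ge m.
\]
We have $h_j+T\rho(h_j)^2/h_j=\rho(h_j)(2^{-j}+2^jT)$. Hence Lemma~\ref{l:mass} applies to intensities at distance $\delta_j$ with $\Gamma$ equal to
\[
\Gamma_j=C_2\,\delta_j\,2^{j-m-\nu m},
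\]
for a suitable constant $C_2$.

\smallskip
\emph{Step 2: auxiliary solutions.} A \emph{pair} consists of two solutions $Z,Z'$, driven by $W$ from some time on, with intensities $\sigma,\sigma'$. Call it \emph{inner} if $Z\ge X^\sigma$ and $Z'\le X^{\sigma'}$. By the comparison theorem, it is enough to check these inequalities at the starting time. The gap of an inner pair is at most $X^{\sigma'}-X^\sigma$.

Suppose that an inner pair satisfies $Z_{s_j}<Z'_{s_j}$ and that $\sigma,\sigma'$ are multiples of $\delta_j$. We \emph{divide} it at time $s_j$ as follows. Let $\sigma=\sigma_0,\sigma_1,\dots,\sigma_N=\sigma'$ be the consecutive multiples of $\delta_j$ leading from $\sigma$ to $\sigma'$, and put
\[
\xi_0=Z_{s_j},\qquad\xi_k=\min\bigl\{Z'_{s_j},\ \max\set{\xi_{k-1},X_{s_j}^{\sigma_k}}\bigr\},\quad1\le k\le N.
\]
Then $\xi_0\le\dots\le\xi_N$, and $\xi_N=Z'_{s_j}$ because the pair is inner. Start a solution $Z^k$ with intensity $\sigma_k$ from $\xi_k$ at time $s_j$. By uniqueness, $Z^0$ and $Z^N$ continue $Z$ and $Z'$. The pairs $(Z^{k-1},Z^k)$ are the \emph{children} of $(Z,Z')$. They are born with nonnegative gaps, and at all later times their gaps add up to the gap of the parent.

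\emph{A child born with a positive gap is inner.} Indeed, if $\xi_{k-1}<\xi_k$, the definition of $\xi_k$ gives $\xi_k\le X_{s_j}^{\sigma_k}$. Moreover, $\xi_{k-1}<Z'_{s_j}$, so for $k\ge2$ the definition of $\xi_{k-1}$ gives $\xi_{k-1}\ge X_{s_j}^{\sigma_{k-1}}$. For $k=1$ this inequality holds because the parent is inner.

On the event
\[
\mathcal A_m^0=\set{Y_{s_m},Y'_{s_m}\in K_0,\ Y_{s_m}<Y'_{s_m}},
\]
divide the inner pair $(Y,Y')$ at time $s_m$. Its children form generation $m$. Outside this event all generations are empty. Each pair has its own $D$, $\widehat D$, $\zeta$ and $\zeta'$, defined as in Section~\ref{sec:occ} from its birth on. We keep the original clock for all of them.

A pair of generation $j<n$ is divided at time $s_{j+1}$ if and only if it was born with a positive gap and $\widehat D_{s_{j+1}}>H_j$. The resulting children form generation $j+1$. Pairs that are never divided are called \emph{leaves}. They include all pairs of generation $n$.

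The pairs of generation $j$ are indexed by dyadic subintervals of $\Sigma$ of length $\delta_j$. Their existence and their initial values are $\FF_{s_j}$-measurable. The initial values lie in $K$, because the parent lies in $K$ when it is divided. Hence Lemma~\ref{l:mass} applies to each of them conditionally on $\FF_{s_j}$.

On $\mathcal A_m^0$, at any time after $s_m$, the pairs that have been born and not yet divided form a chain from $Y$ to $Y'$. The second solution of each pair is the first solution of the next one. This chain contains every solution started so far.

\smallskip
\emph{Step 3: the number of pairs.} Let $N_j$ be the number of pairs of generation $j$, and let $M_j$ be the sum of their gaps at birth. Put $e_j=\Gamma_j\ex N_j$. Clearly $\delta_jN_j\le1$ and $M_m\le C$. In particular, $e_m\le C2^{-\nu m}$.

For $j>m$, at most $M_j/H_{j-1}$ pairs of generation $j-1$ are divided. Thus
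\[
\delta_jN_j\le\frac{\delta_{j-1}M_j}{H_{j-1}}\le C2^{m-j-\nu j}M_j,\qquad\text{and so}\qquad e_j\le C2^{-\nu j}\ex M_j.
\]
Lemma~\ref{l:mass}$(i)$ with $H=\infty$ gives $\ex M_{j+1}\le\ex M_j+e_j$. Hence $1+\ex M_{j+1}\le(1+C2^{-\nu j})(1+\ex M_j)$, and
\begin{equation}\label{Me}
\ex M_j\le C,\qquad e_j\le C2^{-\nu j},\qquad m\le j\le n.
\end{equation}

\smallskip
\emph{Step 4: exits from $K$.} Let $\mathcal A_m$ be the part of $\mathcal A_m^0$ on which $Y$ and $Y'$ stay in $K_0$ during $[s_m,t]$. Let $\zeta_*$ be the minimum of $\zeta$ over all pairs of generations $m,\dots,n$. Summing over the same pairs, put
\[
V_s=\sum e^{b(s\wedge\zeta')}D^-_{s\wedge\zeta'},
\]
where each term is zero up to the birth of its pair. After the birth, the term is the negative part of a martingale that starts from a nonnegative value. So $V$ is a continuous nonnegative submartingale. By Lemma~\ref{l:mass}$(ii)$, $\ex V_t\le e^{bt}\sum_je_j$.

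Let $d>0$ be the distance from $K_0$ to the complement of $K$. On $\mathcal A_m\cap\set{\zeta_*\le t}$, some solution of the chain is at an endpoint of $K$ at time $\zeta_*$. It lies at least $d$ above $Y'$ or at least $d$ below $Y$. The negative parts of the gaps in the chain then add up to at least $d$. No term of $V$ is stopped before $\zeta_*$, so $V_{\zeta_*}\ge d$. Doob's inequality and \eqref{Me} give
\begin{equation}\label{exit}
\pr\bigl(\mathcal A_m\cap\set{\zeta_*\le t}\bigr)\le C2^{-\nu m}.
\end{equation}
On $\mathcal A_m\cap\set{\zeta_*>t}$ no gap has been killed by time $t$, and therefore
\begin{equation}\label{leaves}
(Y_t'-Y_t)^+\le\sum_{\text{leaves}}\widehat D_t.
\end{equation}

\smallskip
\emph{Step 5: leaves of generation $j<n$.} By Lemma~\ref{l:mass}$(i)$, a pair born with zero gap satisfies $\ex[\widehat D_t\mid\FF_{s_j}]\le\Gamma_j$. A pair born with a positive gap is a leaf exactly on $B=\set{\widehat D_{s_{j+1}}\le H_j}$, and the same lemma gives
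\[
\ex[\widehat D_t\ind_B\mid\FF_{s_j}]\le\ex[\widehat D_{s_{j+1}}\wedge H_j\mid\FF_{s_j}]+\Gamma_j.
\]
We estimate the last expectation by Lemma~\ref{l:mass}$(iii)$, with duration $\tau_j$ and
\[
H=H_j,\qquad H_-=2^{-\nu j}\delta_j,\qquad H_+=2^{\nu j}H_j=2^{2j-m+2\nu j}h_j.
\]
The function $u^{1-\gamma}q(u)$ is nondecreasing, so $q(H_+)\ge2^{j-(1-\gamma)(2j-m+2\nu j)}$. Since $4(1-\gamma)\le2$ and $2j-m\ge j$, it follows that
\[
\log_2\bigl(\tau_j\,q(H_+)^2\bigr)\ge(2\gamma-1)(2j-m)-3\nu j\ge\nu j.
\]
In particular, $q(H_+)^2\ge2^m$. So for large $m$ both hypotheses $H_+\le\eta_0$ and $\tau_j\ge2q(H_+)^{-2}$ hold for all $j\ge m$. Furthermore,
\[
\frac1{\tau_j}\int_{H_-/2}^{H_+}\frac{dz}{zq(z)^2}\le\frac{\log(2H_+/H_-)}{\tau_j\,q(H_+)^2}\le Cj2^{-\nu j}.
\]
Sum over the pairs of generation $j$, and use $\delta_jN_j\le1$ and \eqref{Me}. We obtain
\begin{equation}\label{early}
\ex\sum_{\substack{\text{leaves of}\\\text{generation }j}}\widehat D_t\le2^{-\nu j}+2e_j+C(\ex M_j+e_j)\,j2^{-\nu j}\le Cj2^{-\nu j}.
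\end{equation}

\smallskip
\emph{Step 6: the last generation.} For $H>0$, let $\mathcal E_{n,H}$ be the event that $\abs{X_t^{\sigma'}-X_t^\sigma}\le H$ for all consecutive multiples $\sigma,\sigma'$ of $\delta_n$ in $\Sigma$. A pair of generation $n$ born with a positive gap is inner. On $\mathcal E_{n,H}$ it therefore satisfies $\widehat D_t=\widehat D_t\wedge H$. The pairs born with zero gap contribute at most $e_n$ in mean.

Apply Lemma~\ref{l:mass}$(iii)$ with $H_-=0$, $H_+=\sqrt H$ and duration $t-s_n\in[T/2,T]$. Its hypotheses hold for all $H$ below a threshold that depends on $m$ but not on $n$. With \eqref{Me}, this gives
\begin{equation}\label{last}
\ex\biggl[\sum_{\text{generation }n}\widehat D_t;\ \mathcal E_{n,H}\biggr]\le2e_n+C\,\Psi_m(H),
\qquad\Psi_m(H)\coloneqq\sqrt H+\frac1T\int_0^{\sqrt H}\frac{dz}{zq(z)^2}.
\end{equation}
On $\mathcal A_m$ the difference $Y_t'-Y_t$ is bounded by the length of $K_0$. Combining \eqref{exit}--\eqref{last}, we get
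\[
\ex\bigl[(Y_t'-Y_t)^+;\ \mathcal A_m\cap\mathcal E_{n,H}\bigr]\le Cm2^{-\nu m}+C\,\Psi_m(H).
\]
Neither $\mathcal A_m$ nor the right-hand side depends on $n$. On $\mathcal C$, the event $\mathcal E_{n,H}$ occurs for all large $n$. Let $n\to\infty$ and use Fatou's lemma. Then let $H\to0$, so that $\Psi_m(H)\to0$ by \eqref{YO}. This yields
\[
\ex\bigl[(Y_t'-Y_t)^+;\ \mathcal A_m\cap\mathcal C\bigr]\le Cm2^{-\nu m}.
\]
Finally, if $Y_t,Y_t'\in\inte K_0$ and $Y_t<Y_t'$, then $\mathcal A_m$ occurs for all large $m$, by continuity of the two paths. Another application of Fatou's lemma proves \eqref{goal}.
\end{proof}

\begin{corollary}\label{c:omega}
Let $\omega$ be a concave increasing function on $[0,\infty)$ with $\omega(0+)=\omega(0)=0$ and $\int_0^1u\,\omega(u)^{-2}du<\infty$. There is a $3/4$-H\"older function $g$ with $1\le g\le2$ and $\abs{g(x)-g(y)}\le\omega(\abs{x-y})$ that has the following property. For all $x_0,a\in\real$, $b\ge0$ and $t>0$, the discontinuity points of every modification of $\sigma\mapsto X_t^\sigma$ are a.s.\ dense in $(0,\infty)$.
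\end{corollary}

\begin{proof}
The function $\bar q(z)=\omega(z\wedge1)/(z\wedge1)$ is nonincreasing. Put
\[
q(u)=\inf_{\lambda\ge1}\lambda^{1/4}\bar q(\lambda u),\qquad\rho(u)=uq(u).
\]
Then $q$ is nonincreasing, $\rho\le\omega$ on $(0,1]$, and $\rho(u)/u^{3/4}=\inf_{z\ge u}z^{1/4}\bar q(z)$ is nondecreasing. Since $q(u)^{-2}\le\sum_{i\ge0}2^{-i/2}\bar q(2^{i+1}u)^{-2}$, we have
\[
\int_0^1\frac{du}{uq(u)^2}\le C\sum_{i\ge0}2^{-i/2}(1+i)<\infty.
\]
In particular, $q(0+)=\infty$. Thus $\rho$ is a modulus of index $3/4$ satisfying \eqref{YO}. Take $g=1+\varepsilon w_\rho$ with small $\varepsilon>0$. Apply Lemma~\ref{l:W}$(i)$ and Theorem~\ref{th:main} with $U=\real$.
\end{proof}

\begin{corollary}[Phase transition]\label{c:phase}
Let $t>0$ and $\beta>0$.
\begin{itemize}
\item[$(i)$] If $\beta\le1/2$, then for every bounded $g$ with $\abs{g(x)-g(y)}\le C\rho_\beta(\abs{x-y})$, the function $\sigma\mapsto X_t^\sigma$ has a continuous modification.
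\item[$(ii)$] If $\beta>1/2$ and $\varepsilon>0$, then $g=1+\varepsilon w_{\rho_\beta}$ is bounded and satisfies the same inequality. For this $g$, the discontinuity points of every modification are a.s.\ dense in $(0,\infty)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part $(i)$ is Proposition~\ref{p:cont}. Part $(ii)$ follows from Lemma~\ref{l:W}$(i)$ and Theorem~\ref{th:main}, since $\rho_\beta$ satisfies \eqref{YO} for $\beta>1/2$.
\end{proof}

\begin{remark}
The threshold is exact in the scale $\rho_\beta$. We do not claim that divergence of the integral in \eqref{YO} implies continuity in $\sigma$ for an arbitrary modulus. Note also that Theorem~\ref{th:main} covers $\rho(u)=u^\alpha$ for $1/2<\alpha<1$, but not for $\alpha=1/2$.
\end{remark}

\section{Instability of the CIR and squared Bessel equations under perturbations of the square root}\label{sec:CIR}
Let $x_0>0$, $a>0$ and $b\ge0$. The case $b=0$ corresponds to the squared Bessel process. For a modulus $\rho$ of index $\gamma\ge1/2$ and $0<\varepsilon<1/\sup w_\rho$, put
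\begin{equation}\label{pert}
g(x)=\sqrt{x^+}\,\bigl(1-\varepsilon e^{-x}w_\rho(x)\bigr).
\end{equation}
Both $\sqrt{x^+}e^{-x}$ and $w_\rho$ are bounded and $1/2$-H\"older on $\real$. Hence $g$ is $1/2$-H\"older. The supremum norm and the $1/2$-H\"older seminorm of $g(x)-\sqrt{x^+}$ are both at most $C\varepsilon$.

\begin{corollary}\label{c:CIR}
Let $X^\sigma$ solve \eqref{SDE} with the coefficient \eqref{pert}, and let $t>0$.
\begin{itemize}
\item[$(i)$] Let $\rho(u)=\sqrt u$. For distinct $\sigma,\sigma'$ in a compact subinterval of $(0,\infty)$,
\[
\frac c{\log(1+\abs{\sigma'-\sigma}^{-2})}\le\ex\abs{X_t^{\sigma'}-X_t^\sigma}\le\frac C{\log(1+\abs{\sigma'-\sigma}^{-2})},
\]
where $c,C$ do not depend on $\sigma,\sigma'$.
\item[$(ii)$] Let $\rho=\rho_\beta$ with $\beta>1/2$, or $\rho(u)=u^\alpha$ with $1/2<\alpha<1$. The discontinuity points of every modification of $\sigma\mapsto X_t^\sigma$ are a.s.\ dense in $(0,\sqrt{2a}]$.
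\end{itemize}
\end{corollary}

\begin{proof}
The coefficient \eqref{pert} is $\rho$-rough on $U=(0,\infty)$. So $(i)$ follows from Theorem~\ref{th:rate} and Remark~\ref{r:rates}.

Let $\sigma^2\le2a$. On $(0,\infty)$ we have $g(x)^2\le x$, so the generator applied to the positive function $x-\log x$ is at most $a+b$. This function tends to infinity at zero. Hence $X^\sigma$ never reaches zero, and Theorem~\ref{th:main} gives $(ii)$.
\end{proof}

\begin{remark}
Let us compare Corollary~\ref{c:CIR} with the bounds of \cite[Section 4]{MRK}.

1. Those bounds give power rates in $\abs{\sigma'-\sigma}$ in $L_1$ and $L_2$. By part $(i)$, no power rate in any $L_p$, $p\ge1$, holds throughout a $1/2$-H\"older neighbourhood of the square root. The same conclusion applies to the general convergence theorem of \cite{MPS09}, even when only the constant $\sigma$ varies.

2. As far as $\sigma$ is concerned, the proof of \cite[Theorem 4.1]{MRK} uses only the $1/2$-H\"older inequality for the square root and a moment bound. Part $(i)$ shows that these properties cannot suffice. In the preprint version of that proof, It\^o's formula is applied to $\varphi_m(X_n-\widetilde X_n)$, but the derivatives of $\varphi_m$ are evaluated at $X_n-X_0$. The linear order in $\sigma$ is nevertheless correct for CIR and squared Bessel processes, by \eqref{CIRlinear}. It comes from the homogeneity of the square root.

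3. Part $(ii)$ shows that the continuous modification of Subsection~\ref{sub:CIR} is just as fragile. It is destroyed by a perturbation that is locally H\"older of every order below one on $(0,\infty)$.
\end{remark}

\section{Appendix}
\subsection{Weierstrass type functions}\label{app:W}
The proof of the lower bound uses the classical device of isolating one frequency of a lacunary series by a test function, see \cite{Kahane64}.

\begin{proof}[Proof of Lemma~\ref{l:W}]
$(i)$ If $h_{k+1}<u\le h_k$, then $2^k\le q(u)\le2^{k+1}$. By \eqref{lacunary},
\[
\abs{w_\rho(x+u)-w_\rho(x)}\le\sum_{j\le k}2^ju+2\sum_{j>k}\rho(h_j)\le2\rho(u)+C\rho(h_{k+1})\le C\rho(u).
\]
For $u>h_{k_0}$ use the boundedness of $w_\rho$.

$(ii)$ Let $h_{k+1}<\eta\le h_k$ and
\[
\Delta(z)=w_\rho(z+u)-w_\rho(z)=\sum_{j\ge k_0}2\rho(h_j)\sin\frac u{2h_j}\,\sin\frac{z+u/2}{h_j}.
\]
By $(i)$, $\abs\Delta\le C_3\rho(\eta)$. If $\abs\lambda>2C_3\rho(\eta)$, the required inequality holds for any choice of $L_\eta$. So assume that $\abs\lambda\le2C_3\rho(\eta)$.

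Fix a Schwartz function $\psi$ whose Fourier transform $\widehat\psi(\xi)=\int e^{-i\xi s}\psi(s)\,ds$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. By \eqref{lacunary}, $h_k/h_j\notin(1/2,2)$ for $j\ne k$. Hence
\[
\biggl|\int_\real\bigl(\Delta(x+h_ks)-\lambda\bigr)\psi(s)\,ds\biggr|=\rho(h_k)\Bigl|\sin\frac u{2h_k}\Bigr|\ge2^{k-2}\abs u\ge\frac{\rho(\eta)}{16}.
\]
Choose $A$ with $3C_3\int_{\abs s>A}\abs{\psi(s)}\,ds\le1/32$. Then
\[
\sup\abs\psi\int_{-A}^A\abs{\Delta(x+h_ks)-\lambda}\,ds\ge\frac{\rho(\eta)}{32}.
\]
This is the required inequality with $L_\eta=Ah_k$. Finally, $L_\eta q(\eta)\le2A\rho(h_k)\to0$ as $\eta\to0$.
\end{proof}

\subsection{Solutions with different intensities at a fixed time}
The next proof freezes the diffusion coefficient just before the terminal time, as in \cite{FP10}.

\begin{lemma}\label{l:atom}
If $\sigma\ne\sigma'$ and $t>0$, then $\pr\bigl(X_t^\sigma=X_t^{\sigma'},\ g(X_t^\sigma)\ne0\bigr)=0$.
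\end{lemma}

\begin{proof}
Let $D=X^{\sigma'}-X^\sigma$, and let $v$ be as in \eqref{gap}. The process $v$ is continuous in $L_2$. Therefore
\[
Q_\varepsilon\coloneqq\varepsilon^{-1/2}\bigl(D_t-D_{t-\varepsilon}-v_{t-\varepsilon}(W_t-W_{t-\varepsilon})\bigr)\to0\quad\text{in }L_2,\quad\varepsilon\to0.
\]
Given $\FF_{t-\varepsilon}$, the variable $\varepsilon^{-1/2}D_t-Q_\varepsilon$ is Gaussian with variance $v_{t-\varepsilon}^2$. Hence, for $\kappa,\lambda>0$,
\[
\pr(D_t=0,\ \abs{v_t}>2\lambda)\le\pr(\abs{Q_\varepsilon}>\kappa)+\pr(\abs{v_t-v_{t-\varepsilon}}>\lambda)+\kappa/\lambda.
\]
Let $\varepsilon$, $\kappa$ and $\lambda$ tend to zero, in this order. It remains to note that $v_t=(\sigma'-\sigma)g(X_t^\sigma)$ on $\set{D_t=0}$.
\end{proof}

\subsection{Existence of a continuous modification}
The following statement is essentially the theorem of Fang and Zhang \cite{FZ05}, applied to the pair $(\sigma,X^\sigma)$. We include a short proof for our setting.

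\begin{proposition}\label{p:cont}
Let $g$ be bounded, and let $\abs{g(x)-g(y)}\le C\rho_\beta(\abs{x-y})$ with $0<\beta\le1/2$. Then, for each $t>0$, the function $\sigma\mapsto X_t^\sigma$ has a continuous modification on $(0,\infty)$.
\end{proposition}

\begin{proof}
It suffices to consider $\sigma$ in a compact interval. Let $D$ be the gap between two solutions with arbitrary initial values and with intensities at distance $\delta\ge0$. Put $R=D^2+\delta^2$ and $\vartheta=\inf\set{s:R_s\ge1/2}$. Before $\vartheta$ we have $v^2\le CR\log(1/R)$.

Let $p(s)\in[2,3]$ be smooth. By It\^o's formula, before $\vartheta$ the drift of $R_s^{p(s)}$ is at most
\[
\bigl(C_4-p'(s)\bigr)R_s^{p(s)}\log(1/R_s).
\]
Take $p(s)=2+C_4s$ for $s\le t_0\coloneqq1/C_4$. If $R_0<1/2$, we get $\ex R_{s\wedge\vartheta}^3\le R_0^2$, and therefore
\[
\ex(\abs{D_s}\wedge1)^6\le8(D_0^2+\delta^2)^2,\qquad s\le t_0.
\]
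For $R_0\ge1/2$ this inequality is trivial. Apply Kolmogorov's criterion \cite[Theorem 3.23]{Kallenberg} with the complete metric $\abs{x-y}\wedge1$. The parameter $(x_0,\sigma)$ is two-dimensional and the exponent is $4>2$. So for $s\le t_0$ the solution at time $s$ has a modification that is continuous in $(x_0,\sigma)$.

Split $[0,t]$ into intervals of length at most $t_0$, and compose the corresponding independent continuous random maps. By pathwise uniqueness, the composition is a modification of $X_t^\sigma$.
\end{proof}

\end{document}
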